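# A Short Proof of Consistency for the Regularized GLM of Neuronal Functional Connectivity

Claude

*Autonomous unpublished manuscript*

Zhang et al. (2016) estimate the connectivity of $C$ neurons from $n$ time bins of spike counts by a Poisson-type regression with a sparse group penalty. Their main theorem gives a $\sqrt{n/C}$-consistent local minimizer when $C^4/n\to0$. We prove it using only the inequality $e^x\ge1+x$, applied twice, and one variance calculation. The proof needs no Taylor expansion, central limit theorem, localization step, or convexity of the criterion. The assumptions are theirs: a correctly specified conditional mean, fixed history windows, bounded counts, a true parameter bounded in $L_1$ norm, a Gram matrix bounded below, and a tuning parameter of order at most $n^{-1/2}$. We also state the bound on the covariates that their proof uses implicitly, and show that it cannot be dropped. The conclusion holds for the global minimizer, and $C^2/n\to0$ suffices.

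KEY WORDS: Conditional intensity; Diverging dimension; Martingale; Poisson regression; Sparse group lasso.

## 1. INTRODUCTION

A standard way to infer how neurons influence one another is to regress each neuron's spike count on the recent activity of the whole ensemble. The "structural information enhanced" generalized linear model (SIE-GLM) of Zhang et al. (2016) does this with a log link and a penalty that groups the coefficients by source neuron. Their Theorem 1 establishes its rate of convergence.

Three features complicate the analysis. The bins are dependent, and the dimension grows with the sample size. Most importantly, the exponential function flattens at $-\infty$, so the loss has no global quadratic lower bound. This article gives a one-line treatment of the last difficulty.

### 1.1 Existing Work

The original proof follows Zhang, Jiang, and Chai (2010) and the scheme of Fan and Li (2001). It expands the loss to third order on a shrinking sphere, bounds the linear term by a martingale central limit theorem, and shows that the quadratic term dominates the other terms and the penalty. The condition $C^4/n\to0$ comes from the cubic remainder.

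We know of no later proof of this particular theorem, but several general methods can be adapted to it. *Convex localization* bounds the curvature from below throughout a ball, and then uses convexity along rays to exclude points outside it. See Hjort and Pollard (1993, Lemma 2), Negahban et al. (2012), and, for Poisson regression with Gaussian design, Lerasle and Roche (2026). *Constrained estimation* minimizes over a bounded set on which the intensities stay away from zero, as Mark, Raskutti, and Willett (2018) do for dependent counts. For smooth criteria, including the Poisson loss, Kuchibhotla (2018) uses a fixed point theorem.

The closest work is the *self-concordant analysis* of Bach (2010, Propositions 1 and 2). From a bound on the third derivative in terms of the second, he derives a lower bound on the loss that holds everywhere and grows linearly at infinity. The idea of obtaining existence and an error bound together from such a minorant is taken from that paper.

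### 1.2 Motivation for Our Work

Each of these methods controls the Hessian away from the true parameter. For the log link this can be avoided. If $0\le\kappa\le1/2$ and $\kappa t\ge-1$, then

$$
e^t=e^{\kappa t}\,e^{(1-\kappa)t}\ \ge\ (1+\kappa t)\{1+(1-\kappa)t\}\ \ge\ 1+t+\frac{\kappa}{2}\,t^2. \tag{1.1}
$$

For the first inequality, replace $e^{\kappa t}$ by $1+\kappa t$. This number is nonnegative, so $e^{(1-\kappa)t}$ may then be replaced by $1+(1-\kappa)t$, whatever the sign of the latter. For the second, expand the product and use $\kappa(1-\kappa)\ge\kappa/2$.

Only $\kappa t$ is restricted, so (1.1) applies arbitrarily far from the true parameter if $\kappa$ is inversely proportional to the distance. Under the assumptions listed in the abstract, this gives the following.

- A single inequality shows that, with high probability, every point outside a small ball has a larger criterion value than the true parameter. Existence and the rate follow at once.
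- The same argument gives an explicit finite-sample bound, covers the global minimizer, and requires only $C^2/n\to0$.

We claim no priority for (1.1), which is a weak form of the Fenchel–Young inequality for the exponential. Our choice of $\kappa$ echoes the radial rescaling of Hjort and Pollard (1993), and the variance calculation is standard. Convex localization and self-concordance can also reach $C^2/n\to0$. The contribution is the shorter proof.

Section 2 recalls the model, Section 3 states the result, and Section 4 compares the proofs. Appendix A contains the conditions and the proof. Appendix B explains why the covariates need a bound.

## 2. METHODOLOGICAL BACKGROUND

### 2.1 Model for the Spike Counts

Fix one of the $C$ neurons, and let $Y_k$ be its spike count in bin $k=1,\dots,n$. The regressor $x_k$ consists of the constant $1$, the neuron's own last $P$ counts, the last $Q$ counts of each other neuron, and $M$ extrinsic covariates. Its dimension is

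$$p=1+P+(C-1)Q+M.$$

Let $\mathcal F_k$ be generated by all counts before bin $k$ and all covariates up to and including bin $k$. The model is

$$
\mu_k\equiv E(Y_k\mid\mathcal F_k)=\exp(x_k^T\theta^*), \tag{2.1}
$$

where $\theta^*\in\mathbb R^p$ is the true parameter, including the intercept. Conditioning on the whole past is also what the martingale argument of Zhang et al. (2016) requires. We assume nothing else about the conditional distribution.

### 2.2 The SIE-GLM Estimator

Partition the non-intercept coordinates into groups $g$ of sizes $p_g$: one for the neuron's own history, one for each other neuron, and a singleton for each covariate. For nonrandom $\eta\ge0$ and $\alpha\in[0,1]$, the estimator minimizes

$$
L(\theta)=\frac1n\sum_{k=1}^n\{\exp(x_k^T\theta)-Y_k\,x_k^T\theta\}+\mathcal P(\theta), \tag{2.2}
$$

where

$$
\mathcal P(\theta)=\eta\sum_g\big\{(1-\alpha)\sqrt{p_g}\,\|\theta^{(g)}\|_2+\alpha\|\theta^{(g)}\|_1\big\}. \tag{2.3}
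$$

Up to an additive constant, this is criterion (2.5)–(2.6) of Zhang et al. (2016).

## 3. THEORETICAL PROPERTIES

Conditions A1–A3 in Appendix A require that $\|\theta^*\|_1<B_1$, that counts and regressors be bounded by $B_2$, and that the eigenvalues of the Gram matrix exceed $\delta>0$. Put $m=\delta e^{-B_1B_2}$.

**Theorem 1.** *Assume model (2.1) and Conditions A1–A3.*

*(i) Let $0<r\le2/(B_2\sqrt p)$. With probability at least*

$$
1-\frac{4\sqrt p}{mr}\Big(\frac{B_2^2}{\sqrt n}+\eta\Big),
$$

*$L$ has a global minimizer, and every global minimizer $\hat\theta$ satisfies $\|\hat\theta-\theta^*\|_2<r$.*

*(ii) Suppose that $P,Q,M$ are fixed, $\eta\sqrt n=O(1)$, and $C^2/n\to0$. Then a global minimizer $\hat\theta$ exists with probability tending to one, and*

$$\|\hat\theta-\theta^*\|_2=O_P\big(\sqrt{C/n}\big).$$

A global minimizer is a local minimizer, and $C^4/n\to0$ implies $C^2/n\to0$. Part (ii) therefore contains Theorem 1 of Zhang et al. (2016). Since $L$ is strictly convex under A3, it has at most one local minimizer, so the two theorems concern the same estimator. The proof does not use this fact.

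## 4. DISCUSSION

All the approaches below need a bound on the score and a bound on the penalty. They differ in the two remaining steps.

| Approach | Lower bound on the loss | Passage to a minimizer |
|---|---|---|
| Zhang et al. (2016) | Third-order expansion and remainder estimate | Comparison of four terms on a sphere |
| Convex localization | Second-order expansion, with the Hessian bounded below on a ball | Convexity along rays |
| Constrained estimation | Second-order expansion on a bounded set | Showing that the constraint is inactive |
| Self-concordance | Integration of a third-derivative inequality | Bounding a sublevel set of a nonlinear minorant |
| This article | $e^x\ge1+x$, twice | Sign of the constant in (A.3) |

The saving comes from the identity $e^{a+b}=e^ae^b$, so it is specific to the log link. The general methods cover many other losses.

Three variations, under the other assumptions of Theorem 1, need no new argument.

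- The penalty enters only through the bound $|\mathcal P(\theta)-\mathcal P(\theta')|\le\eta\sqrt p\,\|\theta-\theta'\|_2$. The theorem thus holds for global minimizers under any such penalty, including the nonconvex SCAD penalty (Fan and Li 2001).
- The minimization may be restricted to any closed set $\Theta$ containing $\theta^*$, such as the compact parameter space of Zhang et al. (2016). One intersects the ball in the proof with $\Theta$.
- If A3 holds only on an event, the probability of its complement is added to the failure probability in part (i).

## APPENDIX A: PROOF OF THE RESULT IN SECTION 3

**Conditions.** The constants $B_1>0$, $B_2\ge1$ and $\delta>0$ do not depend on $n$.

- **A1.** $\|\theta^*\|_1<B_1$.
- **A2.** For all $k$, $0\le Y_k\le B_2$ and $\|x_k\|_\infty\le B_2$.
- **A3.** $\lambda_{\min}\big(n^{-1}\sum_{k=1}^nx_kx_k^T\big)>\delta$.

These are the conditions of Zhang et al. (2016), without compactness of the parameter space and with the bound on the extrinsic covariates written out (see Appendix B). Bounded counts cannot be exactly Poisson, which is why the model is stated through the conditional mean (2.1).

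**Proof of Theorem 1.** Write $\|\cdot\|$ for the Euclidean norm, and set

$$
S=\frac1n\sum_{k=1}^n(Y_k-\mu_k)x_k,\qquad Z=\|S\|+\eta\sqrt p .
$$

By A1 and A2, $\mu_k\ge e^{-B_1B_2}$. Hence A3 gives, for every $u\in\mathbb R^p$,

$$
\frac1n\sum_{k=1}^n\mu_k(x_k^Tu)^2\ge m\|u\|^2. \tag{A.1}
$$

The triangle inequality and the Cauchy–Schwarz inequality, applied within and then across groups, give

$$
|\mathcal P(\theta^*+u)-\mathcal P(\theta^*)|\le\mathcal P(u)\le\eta\sum_g\sqrt{p_g}\,\|u^{(g)}\|\le\eta\sqrt p\,\|u\|. \tag{A.2}
$$

Take any $u$ with $\|u\|\ge r$, and put $t_k=x_k^Tu$ and $\kappa=r/(2\|u\|)\le1/2$. Then $|\kappa t_k|\le rB_2\sqrt p/2\le1$, so (1.1) applies to every $t_k$. With (A.1) and (A.2),

$$
\begin{aligned}
L(\theta^*+u)-L(\theta^*)
&=\frac1n\sum_{k=1}^n\mu_k(e^{t_k}-1-t_k)-S^Tu+\mathcal P(\theta^*+u)-\mathcal P(\theta^*)\\
&\ge\frac{\kappa}{2}\,m\|u\|^2-Z\|u\|
=\Big(\frac{mr}{4}-Z\Big)\|u\|.
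\end{aligned} \tag{A.3}
$$

If $Z<mr/4$, every point at distance at least $r$ from $\theta^*$ therefore has a larger value of $L$ than $\theta^*$. The continuous function $L$ attains its minimum on the closed ball of radius $r$ about $\theta^*$. That minimum is global, and all global minimizers lie in the open ball.

By (2.1), the summands of $S$ are martingale differences, hence orthogonal. Also $Y_k$ and $\mu_k$ both lie in $[0,B_2]$. Thus

$$
E\|S\|^2=\frac1{n^2}\sum_{k=1}^nE\{(Y_k-\mu_k)^2\|x_k\|^2\}\le\frac{B_2^4\,p}{n}.
$$

So $EZ\le\sqrt p\,(B_2^2/\sqrt n+\eta)$, and Markov's inequality $\Pr(Z\ge mr/4)\le4EZ/(mr)$ proves (i).

For (ii), fix $U>0$ and take $r=U\sqrt{p/n}$. Since $p=O(C)$ and $C^2/n\to0$, this radius is admissible for all large $n$. The failure probability in (i) is then at most $4(B_2^2+\eta\sqrt n)/(mU)$, which is uniformly small for large $U$. ∎

## APPENDIX B: THE BOUND ON THE COVARIATES

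Condition A2 of Zhang et al. (2016) mentions only the counts. Their proof also needs bounded covariates, for instance when it asserts that the score has bounded increments, and the covariates in their application are indicators. Without some restriction of this kind the statement is false.

Take one neuron, no history terms, and one covariate, with $X_k=0$ for $k<n$ and $X_n=\sqrt n$. Let $\theta=(\gamma,\beta)$, $\theta^*=(-1,-1)$ and $\eta=n^{-1/2}$. Let the $Y_k$ be independent Bernoulli variables with means $\exp(-1-X_k)$. The parameter and the counts are bounded. The Gram matrix has eigenvalues $1\pm n^{-1/2}$, so A3 holds for $n\ge4$ with $\delta=1/3$. However, whenever $\gamma<0$ and $\beta<0$,

$$
\frac{\partial L}{\partial\beta}=n^{-1/2}\big(e^{\gamma+\sqrt n\,\beta}-Y_n-1\big)<0 .
$$

Whatever the data, no local minimizer lies at distance less than $1$ from $\theta^*$.
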